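\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}

\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\ux{{\underline{x}}}
\def\uy{{\underline{y}}}
\def\vt{\vartheta}
\def\be{{\bar\eta}}
\def\tin{\theta^{\rm in}}
\def\tout{\theta^{\rm out}}
\def\1{{\bf 1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Divergence caused by smoothing the ReLU]
{On the divergence of gradient descent caused by smoothing the ReLU in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the gradient descent flow of a smoothed ReLU network of any depth, near a
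nondegenerate local minimizer of the ReLU $\cL^2$ cost at which some training input lies on a
kink. If the ReLU is smoothed convexly on an arbitrarily small interval, no stationary point
survives. The outputs converge to those of the ReLU minimizer, while the weights diverge like
$s^{1/3}$, with explicit constants. For one hidden layer, we show that this is typical for noisy
training data, and that smoothing from below makes the flow undercut the ReLU minimum by an
amount independent of the smoothing scale.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

We investigate how the gradient descent flow of a Deep Learning (DL) network changes when the
ReLU is rounded off near the origin. Chen and Mu\~noz Ewald \cite{CE} make this replacement to
obtain a Lipschitz vector field, and draw conclusions about underparametrized ReLU networks from
the cost at stationary points of the smoothed flow. Separately, they show with a scalar toy
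function that weights can escape to infinity while the cost converges. For background on
divergent orbits, see \cite{GJL,KGDJ,Lau,MMSGB}. We ask whether the smoothed flow has stationary
points near the minimizers of the ReLU cost at all, and where it goes if it has none.

It turns out that the smoothing itself causes the escape. Each training input on a kink exerts a
force along the rescaling symmetry of the ReLU network, and we compute this force. For convex
smoothings it drives the weights to infinity like $s^{1/3}$, at every depth
(Theorem \ref{thm-main}). With the opposite sign, it makes the smoothed network outperform the
ReLU minimizer (Theorem \ref{thm-neg}). Theorems \ref{thm-generic}--\ref{thm-deep} show that the
minimizers in question are not exceptional.

Let $x_j^{(0)}\in\R^M$ be training inputs and $y_j\in\R^Q$ their targets, $j=1,\dots,N$. Targets
may repeat, so the class labels of \cite{CE} are included. The network is
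\[
 x_j^{(\ell)}=\sigma_\epsilon(W_\ell x_j^{(\ell-1)}+b_\ell),\quad \ell=1,\dots,L,\qquad
 x_j^{(L+1)}=W_{L+1}x_j^{(L)}+b_{L+1}.
\]
We write $V$ for the set of hidden neurons, $H=|V|$, and $\theta\in\R^K$ for the vector of all
weights and biases. With $\ux_\epsilon[\theta]=(x_j^{(L+1)})_j$ and $\uy=(y_j)_j$, the cost is
\[
 \cC_\epsilon[\theta]=\frac1{2N}\big|\ux_\epsilon[\theta]-\uy\big|^2 .
\]
Here $\sigma_0(z)=z_+$ is the ReLU, and $\sigma_\epsilon(z)=\epsilon\rho(z/\epsilon)$ for
$\epsilon>0$. We assume throughout that the profile $\rho$ has a Lipschitz derivative, that
\begin{equation}\label{eq-tail}
 |\rho(\zeta)-\zeta_+|+|\rho'(\zeta)-\1_{\zeta>0}|\le Ce^{-c|\zeta|},
\end{equation}
and that $\rho'$ takes each value $\mu\in(0,1)$ at exactly one point $\zeta_\mu$. We call $\rho$
{\em localized} if $\rho(\zeta)=\zeta_+$ for $|\zeta|\ge1$. Put
\[
 E(\zeta):=\rho(\zeta)-\zeta\rho'(\zeta),\qquad
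 S(\mu):=E(\zeta_\mu)=\min_\zeta\,(\rho(\zeta)-\mu\zeta).
\]
The function $E$ is bounded by \eqref{eq-tail}.

If $\rho$ is convex, then $\rho(\zeta)\ge\zeta_+$, and differentiability forces $\rho(0)>0$.
Hence $S>0$. For instance, the localized profile equal to $(1+\zeta)^2/4$ on $[-1,1]$ has
$S(\mu)=\mu(1-\mu)$, and for softplus, $\rho(\zeta)=\log(1+e^\zeta)$, $S$ is the binary entropy.
If instead $\rho(0)=0$, then $S(\mu)<0$ unless $\mu=\rho'(0)$. This covers GELU, SiLU, and the
monotone profile equal to $2\zeta^2-\zeta^3$ on $[0,1]$ and to $\zeta_+$ elsewhere.

\subsection{Comparison model.}
The following toy model anticipates the result. A neuron whose incoming weights have size
$\beta>0$ sees a kink of effective width $\epsilon/\beta$. Suppose that the cost exceeds its ReLU
value by $\Gamma$ times this width, with $\Gamma>0$. The gradient flow of $\epsilon\Gamma/\beta$ is
\begin{equation}\label{eq-toy}
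 \partial_s\beta=\epsilon\Gamma\beta^{-2},\qquad
 \beta(s)=\big(\beta(0)^3+3\epsilon\Gamma s\big)^{1/3}.
\end{equation}
The neuron sharpens its kink forever. In an actual network, the width of a kink does not stay
fixed, and the metric on the remaining parameters degenerates as $\beta\to\infty$. The work
below consists in showing that \eqref{eq-toy} nevertheless gives the exact asymptotics.

\subsection{Smoothed gradient descent flow.}
For $\epsilon>0$ we consider
\begin{equation}\label{eq-flow}
 \partial_s\theta(s)=-\nabla\cC_\epsilon[\theta(s)].
\end{equation}
The vector field is locally Lipschitz. Since $\partial_s\cC_\epsilon=-|\partial_s\theta|^2$,
\begin{equation}\label{eq-CS}
 |\theta(s)-\theta(0)|^2\le s\big(\cC_\epsilon[\theta(0)]-\cC_\epsilon[\theta(s)]\big),
\end{equation}
so orbits exist for all $s\ge0$.

Regard each parameter as an edge $u\to v$ of the network, with biases issuing from a constant
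node. For $v\in V$, let $\tin_v$ and $\tout_v$ be the vectors of incoming and outgoing
parameters. Let $\beta_v$ be the part of $\tin_v$ that does not come from hidden neurons. Thus
$\beta_v=\tin_v$ in the first layer, and $\beta_v$ is the bias of $v$ in later layers. For
$\lambda\in(0,\infty)^V$, extended by $1$ to all other nodes, define the rescaling
\[
 (T_\lambda\theta)_{u\to v}:=\frac{\lambda_v}{\lambda_u}\,\theta_{u\to v}.
\]
For a number $\Lambda>0$, $T_\Lambda$ means that $\lambda_v=\Lambda$ for all $v\in V$.

Let $F(\vt,\eta)$ be the cost with parameters $\vt$ when neuron $v$ uses the activation
$\sigma_{\eta_v}$. Since $\sigma_\epsilon(\lambda z)=\lambda\sigma_{\epsilon/\lambda}(z)$,
\begin{equation}\label{eq-scale}
 \cC_\epsilon[T_\lambda\vt]=F(\vt,\eta),\qquad \eta_v=\epsilon/\lambda_v,
\end{equation}
and the outputs agree as well. Put
\[
 q_v:=|\tin_v|^2-|\tout_v|^2,\qquad \gamma_v:=\partial_{\eta_v}F(\vt,\eta).
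\]
Differentiating \eqref{eq-scale} in $\log\lambda_v$, we find that along \eqref{eq-flow}, at the
point $\theta=T_\lambda\vt$,
\begin{equation}\label{eq-drift}
 \partial_sq_v=2\epsilon\gamma_v/\lambda_v .
\end{equation}
For the ReLU, $q_v$ is conserved \cite{DHL}. The identity \eqref{eq-drift} is known in equivalent
forms \cite{RD,BH}.

\subsection{Dynamics near a ReLU minimizer.}
Fix $\theta_*\in\R^K$ and let $\cC_*:=\cC_0[\theta_*]$. For a pair $k=(j,v)$, let $z_k$ be the
preactivation of neuron $v$ on input $j$. We call $k$ a {\em kink} if $z_k=0$ in the ReLU network
$\theta_*$, and denote the set of kinks by $\cK$. For $k\notin\cK$, let $\mu_k\in\{0,1\}$ be the
slope of the ReLU at $z_k$.

Given also slopes $\mu_k$ for $k\in\cK$, replace the activation at every pair $k$ by
$z_k\mapsto\mu_kz_k+p_k$, where $p_k$ is a free variable. The cost and the preactivations become
polynomials $G(\theta,p)$ and $Z_k(\theta,p)$. Put
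\[
 \delta_k:=\partial_{p_k}G(\theta_*,0),\qquad n_k:=\nabla_\theta Z_k(\theta_*,0),\qquad
 A:=\nabla_\theta^2G(\theta_*,0).
\]
Let $\cT$ be the tangent space at $\theta_*$ of the orbit $\{T_\lambda\theta_*\}$. The function
$G(\cdot,0)$ is invariant under rescaling, and each $Z_k(\cdot,0)$ is multiplied by a scalar.
Hence $n_k\perp\cT$ for $k\in\cK$, and $\cT\subset\ker A$ if $\nabla_\theta G(\theta_*,0)=0$.

\begin{definition}\label{def-reg}
We call $\theta_*$ a {\em regular minimizer} if $\beta_v\ne0$ and $\tout_v\neq0$ for all $v\in V$,
and if there are slopes $\mu_k\in(0,1)$, $k\in\cK$, such that
\begin{itemize}
\item[(R1)] $\nabla_\theta G(\theta_*,0)=0$, and $\delta_k>0$ for all $k\in\cK$;
\item[(R2)] the vectors $n_k$, $k\in\cK$, are linearly independent;
\item[(R3)] $A$ is positive definite on a complement of $\cT$ in $\{n_k:k\in\cK\}^\perp$.
\end{itemize}
Writing $\beta_v^*$ for $\beta_v$ at $\theta_*$, we define the {\em defect} of neuron $v$ by
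\begin{equation}\label{eq-Gamma}
 \Gamma_v:=|\beta_v^*|\,\gamma_v^*,\qquad
 \gamma_v^*:=\sum_{j:\,(j,v)\in\cK}\delta_{(j,v)}\,S(\mu_{(j,v)}).
\end{equation}
\end{definition}

These are the usual second order sufficient conditions for a piecewise smooth minimum
\cite{GW,YSJ}, taken modulo rescaling. If $\rho$ is convex, then $\Gamma_v>0$ for every neuron
that carries a kink.

Let $\theta_*$ be regular. If $\rho$ is localized, let $V_*$ be the set of neurons carrying a
kink. Otherwise, let $V_*=V$. Choose one nonzero component of each $\beta_v^*$, and let $\Sigma$
be the affine space through $\theta_*$ on which these components are fixed. Its direction space
is a complement of $\cT$. Any $\theta$ in which the chosen components have the same signs as in
$\theta_*$ is uniquely of the form $T_\lambda\vt$ with $\vt\in\Sigma$. From now on $\vt\in\Sigma$,
and
\[
 \xi:=\vt-\theta_*,\qquad \be:=\max_{v\in V_*}\eta_v,\qquad g:=|\nabla_\vt F(\vt,\eta)|,
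\]
where the gradient is taken in $\Sigma$. Constants $c,C>0$ depend only on the data, $\theta_*$
and $\rho$, unless stated otherwise.

\begin{lemma}\label{lem-loc}
There are $r,g_0>0$ such that the following hold for $|\xi|\le r$ and $\eta\in(0,r]^V$.
\begin{itemize}
\item[(i)] $c|\xi|^2-C\be\le F-\cC_*\le C(|\xi|+\be)$. Moreover $|\gamma_v|\le C$, and
$\gamma_v=0$ for $v\notin V_*$.
\item[(ii)] If $g\le g_0$, then $|\xi|\le C(g+\be)$, and
$|\gamma_v-\gamma_v^*|\le\frac12|\gamma_v^*|$ whenever $\gamma_v^*\ne0$.
\item[(iii)] As $g+\be\to0$, we have $\gamma_v\to\gamma_v^*$ and
$F=\cC_*+\sum_v\gamma_v^*\eta_v+o(\be)+O(g^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi_k(\zeta)=\rho(\zeta)-\mu_k\zeta$. Then $F=G(\vt,p)$, where $p$ is determined layer by
layer from
\begin{equation}\label{eq-p}
 z_k=Z_k(\vt,p),\qquad \zeta_k=z_k/\eta_v,\qquad p_k=\eta_v\psi_k(\zeta_k),\qquad k=(j,v).
\end{equation}
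For small $r$ and $k\notin\cK$, $z_k$ stays away from $0$. Hence $p_k$, $\psi_k'(\zeta_k)$ and
$E(\zeta_k)$ are $O(\be^2)$ by \eqref{eq-tail}, and they vanish if $\rho$ is localized. For
$k\in\cK$, the condition $0<\mu_k<1$ gives $c|z_k|-C\be\le p_k\le C(|z_k|+\be)$.

Write $z=(z_k)_{k\in\cK}$ and $n\xi=(n_k\cdot\xi)_{k\in\cK}$. Induction over the layers and
Taylor expansion of $Z_k$ give
\begin{equation}\label{eq-z}
 |p|\le C(|z|+\be)\le C(|\xi|+\be),\qquad |n\xi|\le C(|z|+\be+|\xi|^2).
\end{equation}
By (R3), there is $\alpha>0$ such that
\begin{equation}\label{eq-Finsler}
 \xi\cdot A\xi+\alpha|n\xi|^2\ge c|\xi|^2 .
\end{equation}
By (R1),
\begin{equation}\label{eq-Taylor}
 F-\cC_*=\tfrac12\,\xi\cdot A\xi+\sum_{k\in\cK}\delta_kp_k
 +O(|\xi|^3+|\xi||p|+|p|^2+\be^2).
\end{equation}
The sum is at least $c|z|-C\be$. For small $r$, the term $c|z|$ absorbs all errors containing
$z$ that arise from \eqref{eq-z}--\eqref{eq-Taylor}. This proves the bounds on $F$ in (i).

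Next, differentiate \eqref{eq-p}. Define the backpropagated errors $\hat\delta$ by
\[
 \hat\delta=\nabla_pG+(\partial_pZ)^T\omega,\qquad \omega_k:=\psi_k'(\zeta_k)\hat\delta_k .
\]
This system is triangular with bounded coefficients, so $\hat\delta$ is bounded. The chain rule
gives
\begin{equation}\label{eq-chain}
 \nabla_\vt F=\nabla_\vt G+\sum_k\omega_k\nabla_\vt Z_k,\qquad
 \gamma_v=\sum_j\hat\delta_{(j,v)}E(\zeta_{(j,v)}).
\end{equation}
The second formula completes the proof of (i).

We have $\nabla_\vt G=O(|\xi|+\be)$. The $n_k$, $k\in\cK$, remain independent as linear forms on
$\Sigma$, because they annihilate $\cT$. Thus $|\omega|\le C(g+|\xi|+\be)$, and consequently
$\hat\delta-\delta=O(g+|\xi|+\be)$. For small $r$ and $g\le g_0$, we obtain
$\hat\delta_k\ge\delta_k/2$ and
\[
 |\rho'(\zeta_k)-\mu_k|\le C(g+|\xi|+\be),\qquad k\in\cK .
\]
Since $\rho'$ tends to $0$ and $1$ at $-\infty$ and $+\infty$, these $\zeta_k$ are bounded, and
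$\zeta_k\to\zeta_{\mu_k}$ as $g+|\xi|+\be\to0$. In the same limit, $\gamma_v\to\gamma_v^*$ and
$p_k=\eta_v(S(\mu_k)+o(1))$. After decreasing $r$ and $g_0$, this gives the bound on $\gamma_v$
in (ii).

Boundedness of the $\zeta_k$, $k\in\cK$, also gives $|z|+|p|\le C\be$ and
$|n\xi|\le C(\be+|\xi|^2)$. Multiply the first formula in \eqref{eq-chain} by $\xi$ and use
\eqref{eq-Finsler}. The result is
\[
 c|\xi|^2\le C\big(|\xi|(g+\be)+g\be+\be^2\big)+C(g+|\xi|+\be)|\xi|^2 .
\]
The last term can be absorbed, so $|\xi|\le C(g+\be)$. This proves (ii). Inserting it into
\eqref{eq-Taylor} proves (iii).
\end{proof}

Letting $\eta\to0$ in (i) shows that $\theta_*$ is a local minimizer of $\cC_0$, strict modulo
rescaling. We take $r$ so small that every nonzero component of $\theta_*$ changes by at most
half its modulus for $|\xi|\le r$, and define the open set
\[
 \cU_\epsilon:=\{T_\lambda\vt:\ |\xi|<r,\ \ \epsilon/\lambda_v<r\ \text{ for all }v\in V\}.
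\]
For all small $\epsilon$, it contains a fixed neighborhood of $\theta_*$.

\begin{theorem}\label{thm-nostat}
If $\theta_*$ is regular and some $\Gamma_v\neq0$, then $\cC_\epsilon$ has no stationary point in
$\cU_\epsilon$, for any $\epsilon>0$. In particular, $\theta_*$ is not a limit of stationary points
of $\cC_\epsilon$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
At a stationary point, $g=0$ and $\gamma_v=0$ by \eqref{eq-scale}. This contradicts
Lemma \ref{lem-loc}(ii).
\end{proof}

\subsubsection{The case of positive defect}
Our main result is the following.

\begin{theorem}\label{thm-main}
Let $\theta_*$ be a regular minimizer with $V_*\ne\emptyset$ and $\Gamma_v>0$ for all $v\in V_*$.
There are a neighborhood $U$ of $\theta_*$ and $\epsilon_0>0$ with the following property. If
$\Lambda\ge1$, $0<\epsilon\le\epsilon_0\Lambda$ and $\theta(0)\in T_\Lambda U$, then the orbit of
\eqref{eq-flow} satisfies $\ux_\epsilon[\theta(s)]\to\ux_0[\theta_*]$ as $s\to\infty$, and
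\begin{align}
 \lim_{s\to\infty}s^{-1/3}\beta_v(s)&=(3\epsilon\Gamma_v)^{1/3}\frac{\beta_v^*}{|\beta_v^*|},
 \qquad v\in V_*,\label{eq-law1}\\
 \lim_{s\to\infty}(3s)^{1/3}\big(\cC_\epsilon[\theta(s)]-\cC_*\big)
 &=\sum_{v\in V_*}(\epsilon\Gamma_v)^{2/3}.\label{eq-law2}
\end{align}
All other components of $\theta(s)$ are $O(s^{1/6})$.
\end{theorem}

For convex localized $\rho$, the assumption on $V_*$ says only that $\theta_*$ has at least one
kink. For softplus, it says that every neuron has one. The choice $\Lambda=1$ covers arbitrarily
fine smoothings, and large $\Lambda$ covers any fixed activation $\sigma_\epsilon$.

We first show that the $q_v$ control the scales $\lambda_v$. Put
$Y_v:=q_v+(1+|\theta_*|)^2$ and $R:=\max_{v\in V}\lambda_v$.

\begin{lemma}\label{lem-scale}
Let $\theta=T_\lambda\vt$ with $|\xi|\le r$, and assume $Y_v\ge0$ for all $v\in V$. Then
\[
 \lambda_v\ge c,\qquad Y_v\le C\lambda_v^2,\qquad Y_v=|\beta_v|^2+O(R),\qquad
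 R^2\le C(1+\max_vY_v),
\]
and every weight leaving a hidden neuron is $O(\sqrt R)$.
\end{lemma}

\begin{proof}
The assumption gives $|\tout_v|\le|\tin_v|+C$. Let $m=\min_{v\in V}\lambda_v$ and suppose $m<1$.
If $\lambda_v\le Cm$, then $\tin_v$ is bounded, and hence so is $\tout_v$. Along an edge
$v\to u$ on which $\theta_*$ is nonzero, this gives $\lambda_u\le C'm$. Start from a neuron with
$\lambda_v=m$ and repeat at most $L$ times. We reach an output node, where $\lambda=1$, so
$m\ge c$. It follows that $|\tin_v|\le C\lambda_v$ and $Y_v\le C\lambda_v^2$.

Let $w_\ell$ be the largest modulus of a weight leaving hidden layer $\ell$, and $w_0=0$. For $v$
in layer $\ell$,
\[
 |\tout_v|\le C\min\{R/\lambda_v,\ \lambda_v+w_{\ell-1}\}\le C(\sqrt R+w_{\ell-1}).
\]
By induction, $w_\ell\le C\sqrt R$. Therefore $Y_v=|\beta_v|^2+O(R)$. Since
$|\beta_v|\ge c\lambda_v$, the bound on $R$ follows.
\end{proof}

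\begin{proof}[Proof of Theorem \ref{thm-main}]
{\em Step 1: The orbit stays in $\cU_\epsilon$.}
Take $U$ inside the unit ball about $\theta_*$, and so small that
$\Lambda/2\le\lambda_v(0)\le2\Lambda$. The map $T_\Lambda$ multiplies $\beta_v$ by $\Lambda$ and
does not increase any other parameter. Hence $c\Lambda^2\le Y_v(0)\le C\Lambda^2$.

Put $\Omega(s)=(\Lambda^3+\epsilon s)^{1/3}$, and let $a>0$ be small. The constants below are
independent of $a$, $\epsilon$, $\Lambda$ and $U$. Let $[0,s_1)$ be the maximal interval on which
\begin{equation}\label{eq-boot}
 \theta(s)\in\cU_\epsilon,\qquad Y_v(s)>a^2\Omega(s)^2\quad\text{for all }v\in V_*.
\end{equation}
It is nonempty if $a$, $U$ and $\epsilon_0$ are small. For $v\notin V_*$, $Y_v$ is constant on this
interval, because $\gamma_v=0$. So Lemma \ref{lem-scale} applies. By \eqref{eq-drift},
\begin{equation}\label{eq-Y}
 \partial_sY_v^{3/2}=3\epsilon\gamma_v\sqrt{Y_v}/\lambda_v ,
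\end{equation}
and the right side has modulus at most $C\epsilon$. Consequently $Y_v\le C\Omega^2$ and
$R\le C\Omega$. The diagonal map $T_\lambda$ thus has norm at most $C\Omega$, and
\eqref{eq-scale} gives $g\le C\Omega\,|\nabla\cC_\epsilon|$. For $s'<s$, this implies
\begin{equation}\label{eq-diss}
 \int_{s'}^sg^2\le C\Omega(s)^2\big(\cC_\epsilon[\theta(s')]-\cC_\epsilon[\theta(s)]\big)
 \le C\Omega(s)^2 .
\end{equation}

The times in $[0,s]$ at which $g>g_0$ therefore have measure at most $C\Omega(s)^2$. At all other
times, Lemma \ref{lem-loc}(ii) gives $\gamma_v\ge\gamma_v^*/2>0$ for $v\in V_*$. Also
$\sqrt{Y_v}/\lambda_v\ge ca$, by \eqref{eq-boot} and $R\le C\Omega$. Integrating \eqref{eq-Y} and
using $\Omega\ge\Lambda$, we obtain
\[
 Y_v(s)^{3/2}\ge c\Lambda^3+ca\epsilon s-C\epsilon\Omega(s)^2
 \ge(c_1a-C\epsilon_0)\,\Omega(s)^3,\qquad v\in V_*.
\]
Fix $a$ with $16a^2\le c_1$, and then take $C\epsilon_0\le c_1a/2$. This gives
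$Y_v\ge4a^2\Omega^2$, which improves the second condition in \eqref{eq-boot}.

By Lemma \ref{lem-scale}, $\lambda_v\ge ca\Lambda$ for every $v\in V$, so
$\eta_v\le C\epsilon_0/a$. Lemma \ref{lem-loc}(i) and the monotonicity of the cost give
$|\xi|^2\le C({\rm diam}\,U+\epsilon_0/a)$. For small $U$ and $\epsilon_0$, we have $|\xi|\le r/2$
and $\eta_v\le r/2$. As $R$ is bounded on bounded time intervals, we conclude that $s_1=\infty$.

{\em Step 2: Convergence of the outputs.}
Constants may now depend on the orbit. By Step 1, $\lambda_v\asymp s^{1/3}$ for $v\in V_*$, and
$\be\asymp s^{-1/3}$. Because the cost converges, \eqref{eq-diss} gives
$\int_{s/2}^{2s}g^2=o(s^{2/3})$. Fix $h\in(0,\frac12)$. There are then times
$s_-\in[(1-h)s,s]$ and $s_+\in[s,(1+h)s]$ with $g(s_\pm)^2=o(s^{-1/3})$. By
Lemma \ref{lem-loc}(iii),
\begin{equation}\label{eq-spm}
 \cC_\epsilon[\theta(s_\pm)]-\cC_*=\sum_{v\in V_*}\frac{\epsilon\gamma_v^*}{\lambda_v(s_\pm)}
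 +o(s^{-1/3}).
\end{equation}
Hence $\cC_\epsilon[\theta(s)]\to\cC_*$. Lemma \ref{lem-loc}(i) gives $\xi\to0$, and \eqref{eq-z}
gives $p\to0$. The outputs therefore converge to $\ux_0[\theta_*]$.

{\em Step 3: The constants.}
By \eqref{eq-diss}, $s^{-1}\int_0^sg^2\to0$. Since $\gamma_v$ is bounded,
Lemma \ref{lem-loc}(iii) implies $s^{-1}\int_0^s|\gamma_v-\gamma_v^*|\to0$. For $v\in V_*$,
Lemma \ref{lem-scale} gives $Y_v=|\beta_v|^2+O(s^{1/3})$, and so
$\sqrt{Y_v}/\lambda_v\to|\beta_v^*|$. Integrating \eqref{eq-Y} yields
$Y_v^{3/2}\sim3\epsilon\Gamma_vs$. Together with $\xi\to0$, this proves \eqref{eq-law1}.

Insert $\lambda_v\sim(3\epsilon\Gamma_vs)^{1/3}/|\beta_v^*|$ into \eqref{eq-spm}. The cost at
time $s$ lies between its values at $s_+$ and $s_-$, so letting $h\to0$ proves \eqref{eq-law2}.
Finally, the output bias is bounded, and Lemma \ref{lem-scale} bounds the remaining components by
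$C\sqrt R=O(s^{1/6})$, because $Y_v$ is constant for $v\notin V_*$.
\end{proof}

\begin{remark}
For an elementary example, take the network $W_2\,\sigma_\epsilon(W_1x+b_1)+b_2$, with inputs
$-2,-1,0,1,2$ and labels $1,1,0,1,1$. Here $K=4<5=QN$. At
$(W_1,b_1,W_2,b_2)=(1,0,\frac3{16},\frac{11}{16})$, the residuals are $\frac1{16}(-5,-5,11,-2,1)$.
The input $0$ lies on the kink, and (R1)--(R3) hold with $\mu=\frac1{11}$ and
$\delta=\frac{33}{1280}$. The quadratic profile has $\Gamma=\frac3{1408}$. Thus, however small
$\epsilon$ is, all nearby orbits satisfy $W_1(s)\sim(9\epsilon s/1408)^{1/3}$.
\end{remark}

\subsubsection{The case of negative defect}
With the opposite sign, the smoothed cost falls below the ReLU minimum.

\begin{theorem}\label{thm-neg}
Let $\theta_*$ be regular, with $\Gamma_v<0$ for some $v$. There is $\kappa>0$ such that
$\inf\cC_\epsilon\le\cC_*-\kappa$ for every $\epsilon>0$. If $L=1$, there are moreover a
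neighborhood $U$ of $\theta_*$ and $\epsilon_0>0$ such that every orbit with
$0<\epsilon\le\epsilon_0$ and $\theta(0)\in U$ satisfies
\[
 \cC_\epsilon[\theta(s)]<\cC_*-\kappa\qquad\text{for all }s\ge\epsilon^{-2}.
\]
\end{theorem}

\begin{proof}
Take $\eta_v=h$ and $\eta_u=h^2$ for $u\ne v$. For small $h$, Lemma \ref{lem-loc}(i) shows that
$F(\cdot,\eta)$ attains its minimum over $|\xi|\le r$ in the interior. There $g=0$, and by
Lemma \ref{lem-loc}(iii) the minimum equals $\cC_*+\gamma_v^*h+o(h)<\cC_*$. By \eqref{eq-scale},
every $\cC_\epsilon$ takes this value.

Let $L=1$ and let $\kappa$ be small. Choose $U$ and $\epsilon_0$ so that
$\cC_\epsilon[\theta(0)]\le\cC_*+\kappa$, and suppose that
$\cC_\epsilon[\theta(\epsilon^{-2})]\ge\cC_*-\kappa$. For small $\epsilon$, \eqref{eq-CS} gives
$|\theta(s)|\le2\sqrt\kappa/\epsilon$ on $[0,\epsilon^{-2}]$. In $\cU_\epsilon$ we have
$|\tin_u|\asymp\lambda_u$ and $|\tout_u|\asymp1/\lambda_u$ for all $u\in V$. Hence
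$\lambda_u^{\pm1}\le C\sqrt\kappa/\epsilon$ and $\eta_u\le C\sqrt\kappa$, and
Lemma \ref{lem-loc}(i) gives $|\xi|^2\le C\sqrt\kappa$. The orbit therefore stays in
$\cU_\epsilon$ on this interval. As in \eqref{eq-diss}, the times at which $g>g_0$ have measure at
most $C\kappa^2\epsilon^{-2}$.

Let $\chi(q)=(1+q)^{1/2}$ for $q\ge0$ and $\chi(q)=(1-q)^{-1/2}$ for $q\le0$. Then
$\lambda_v\asymp\chi(q_v)$. Put $\Psi(q)=\int_0^q\chi$. By \eqref{eq-drift},
$\partial_s\Psi(q_v)\le C\epsilon$ at all times, and $\partial_s\Psi(q_v)\le-c\epsilon$ when
$g\le g_0$. Since $\Psi(q_v)\ge-2|q_v|^{1/2}\ge-2|\theta|$, we find
\[
 -4\sqrt\kappa/\epsilon\le\Psi\big(q_v(\epsilon^{-2})\big)\le C-(c-C\kappa^2)/\epsilon .
\]
This is false if first $\kappa$ and then $\epsilon_0$ are chosen small.
\end{proof}

\begin{remark}
If $L=1$ and $\theta_*$ is a global minimizer, the smoothed flow thus reaches a cost below that of
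every ReLU network of the same architecture, by a margin that does not vanish as $\epsilon\to0$.
We do not prove the dynamical part of Theorem \ref{thm-neg} for $L\ge2$.
\end{remark}

\subsubsection{Generic training data}
We now examine the hypotheses, beginning with $L=Q=1$. Let $a_v$ be the output weights and
$\tilde x_j=(x_j^{(0)},1)$. Assume that $N>M$ and that any $M+1$ of the $\tilde x_j$ are linearly
independent.

\begin{theorem}\label{thm-generic}
Let $L=Q=1$. For $\uy$ outside a finite union of hyperplanes in $\R^N$, every local minimizer
$\theta_*$ of $\cC_0$ that is strict modulo rescaling is regular. If $\rho$ is convex and
localized, then for all small $\epsilon$ the orbits starting near $\theta_*$ converge if $\theta_*$
has no kink, and diverge according to \eqref{eq-law1} otherwise.
\end{theorem}

\begin{proof}
If $a_v=0$, then $\beta_v$ can be varied freely. If $\beta_v=0$, an increase of the bias of $v$
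can be compensated by the output bias. Strictness excludes both cases. Each neuron therefore has
at most $M$ kinks, and (R2) follows.

Rescale so that $a_v=\pm1$, keep these weights fixed, and use the remaining parameters
$\varphi=((\beta_v)_v,b_2)$ as coordinates. Near the minimizer,
\[
 \ux_0[\varphi]=\Phi\varphi+\sum_{k=(j,v)\in\cK}a_v\,(n_k\cdot\varphi)_+\,e_j ,
\]
where $e_j$ is the $j$-th unit vector and the matrix $\Phi$ depends only on the signs of the $a_v$
and $z_k$. The minimizer lies in $B_0:=\{n_k:k\in\cK\}^\perp$. By strictness, $\Phi$ is injective
on $B_0$, which gives (R3). The residual is $\Delta=-\Pi^\perp\uy$, where $\Pi^\perp$ projects
onto $(\Phi B_0)^\perp$.

Choose vectors $n_k'$ dual to the $n_k$. The one-sided derivatives of $\ux_0$ in the directions
$\pm n_k'$ are $u_k^+=\Phi n_k'+a_ve_j$ and $u_k^-=-\Phi n_k'$. Neither lies in $\Phi B_0$, since
otherwise $\ux_0$ would be constant along a short segment. So the numbers $\Delta\cdot u_k^\pm$,
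which are nonnegative by minimality, are nonzero linear forms in $\uy$. Only finitely many such
forms occur, and we exclude their kernels. Then (R1) holds with
\[
 N\delta_k=\Delta\cdot(u_k^++u_k^-)>0,\qquad \mu_k=\frac{\Delta\cdot u_k^-}{N\delta_k}\in(0,1).
\]

If there is a kink, Theorem \ref{thm-main} applies. If there is none, then
$\cC_\epsilon=\cC_0$ near $\theta_*$ for small $\epsilon$. By (R3), this function has a
Morse--Bott minimum there, so nearby orbits converge.
\end{proof}

For noisy data, the divergent alternative is the typical one. Let $t_1<t_2<\cdots$ be a Poisson
process of unit intensity on $(0,\infty)$, let $X_1,X_2,\dots$ be independent standard Gaussians,
and put
\[
 P(u):={\mathbb P}\Big(2u\sum_{i<m}X_i\,(t_m-t_i)\le t_m^2\ \text{ for all }m\ge2\Big).
\]
The condition for $m=2$ shows that $P(u)<1$ for $u>0$. Moreover, $P(u)\to0$ as $u\to\infty$.
Indeed, given the $t_i$, normalize the sums to be standard Gaussians. The coefficient of each
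$X_i$ then tends to $0$ as $m\to\infty$. By the zero-one law, the upper limit of the normalized
sums is almost surely at least $1$.

\begin{theorem}\label{thm-noise}
Let $L=Q=1$, and fix $a_v=\pm1$. Let $f_{\varphi^0}$ be a ReLU network whose $H$ hyperplanes
$\{\beta_v^0\cdot(x,1)=0\}$ are distinct and meet the open unit ball. Draw the inputs independently
and uniformly from this ball, and let $y_j$ be $f_{\varphi^0}(x_j^{(0)})$ plus independent centered
Gaussian noise of variance $\tau^2>0$. Let $\nu_v$ be the density of $\beta_v^0\cdot\tilde x_1$ at
$0$. If $\hat\varphi$ minimizes $\cC_0$ over a sufficiently small fixed closed ball $B$ about
$\varphi^0$, then
\[
 \liminf_{N\to\infty}\,{\mathbb P}\big(\hat\varphi\text{ is regular and has a kink}\big)
 \ \ge\ 1-\prod_{v\in V}P(\tau\nu_v)^2 .
\]
On this event, Theorem \ref{thm-main} applies to $\hat\varphi$ for every convex localized $\rho$.
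\end{theorem}

The bound tends to $1$ as $\tau\to\infty$. It also does so exponentially in $H$, if the
$\tau\nu_v$ are bounded below.

\begin{proof}
Write $f_\varphi(x)=\varphi\cdot\phi_\varphi(x)$, where $\phi_\varphi(x)$ has the components
$a_v\1_{\beta_v\cdot(x,1)>0}\,(x,1)$ and $1$. The matrix
$J={\mathbb E}[\phi_{\varphi^0}\phi_{\varphi^0}^T]$ is positive definite. Indeed, if
$w\cdot\phi_{\varphi^0}=0$ almost everywhere, comparing the two sides of each hyperplane shows that
$w=0$. For $\varphi\in B$, we have $\phi_\varphi=\phi_{\varphi^0}$ outside thin slabs about the
hyperplanes. With probability tending to $1$, the inputs outside the slabs satisfy
$\frac1N\sum\phi_{\varphi^0}\phi_{\varphi^0}^T\ge J/2$. We work on this event. The cost is then
strictly convex on each segment in $B$ along which $\ux_0$ is affine. Interior minimizers are
therefore strict, and almost surely regular by Theorem \ref{thm-generic}.

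The squared error is Lipschitz in $\varphi$ with a square integrable constant. Its mean has a
unique minimum on $B$ at $\varphi^0$, with a quadratic expansion of Hessian $2J$. Under these
conditions, empirical minimizers satisfy $\hat\varphi-\varphi^0=O_{\mathbb P}(N^{-1/2})$
\cite[Thm.~5.7 and Cor.~5.53]{vdV}. It thus suffices to bound, for each fixed $D$, the probability
$\pi_N$ that $\hat\varphi$ has no kink and lies in $B_N=\{|\varphi-\varphi^0|\le DN^{-1/2}\}$.

Condition on the inputs. On each open cell of constant activation pattern,
$\ux_0[\varphi]=\Phi\varphi$. A minimizer in this cell equals the least squares estimator
$\bar\varphi=(\Phi^T\Phi)^{-1}\Phi^T\uy$. The latter is Gaussian and independent of its residual
$\Delta$, and $\Phi^T\Delta=0$.

At a point $\varphi$ of the cell, fix a neuron $v$ and one side of its hyperplane. Let
$d_1<d_2<\cdots$ be the values of $|\beta_v\cdot\tilde x_j|$ on that side, attained at
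$j_1,j_2,\dots$. Shift the bias of $v$ by $d_m$, so that the hyperplane moves to input $j_m$. Each
output changes by at most $d_m$. The total change is an element of the range of $\Phi$ plus
$a_v\sum_{i<m}(d_m-d_i)e_{j_i}$. If the shifted point lies in $B$, minimality requires
\begin{equation}\label{eq-test}
 -2a_v\sum_{i<m}\Delta_{j_i}(d_m-d_i)\le Nd_m^2 .
\end{equation}
Fix $m_0$. Let $P_\varphi$ be the conditional probability that \eqref{eq-test} holds for all $2H$
choices of neuron and side, and all $m\le m_0$ for which the shift exists and stays in $B$. Let
$h_\varphi$ be the density at $\varphi$ of the estimator $\bar\varphi$ belonging to the cell of
$\varphi$. Summing over the cells and using independence,
\[
 \pi_N\le{\mathbb E}\int_{B_N}h_\varphi P_\varphi\,d\varphi+o(1).
\]

Put $\varphi=\varphi^0+N^{-1/2}w$ with $w$ fixed. Then $\Phi^T\Phi/N\to J$ in probability. The
vector $\ux_0[\varphi^0]-\Phi\varphi^0$ has entries $O(N^{-1/2})$, and is supported on the inputs
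within distance $O(N^{-1/2})$ of a hyperplane. Its norm therefore tends to $0$ in probability. It
follows that $N^{-(K-H)/2}h_\varphi$, which is bounded, converges in probability to the density at
$w$ of the centered Gaussian with covariance $\tau^2J^{-1}$.

An input lies within distance $O(1/N)$ of two hyperplanes with probability $O(N^{-2})$. Hence the
$2H$ sequences $(N\nu_vd_i)_i$ converge jointly to independent copies of $(t_i)_i$, and the indices
$j_i$, $i\le m_0$, of all these sequences are distinct with probability tending to $1$. The
projector onto the range of $\Phi$ has entries $O(1/N)$. So, given the inputs, the corresponding
residuals are Gaussian with mean tending to $0$ and covariance tending to $\tau^2$ times the
identity. After multiplication by $N\nu_v^2$, \eqref{eq-test} becomes in the limit the inequality
defining $P(\tau\nu_v)$. Dominated convergence in $w$, followed by $m_0\to\infty$, gives
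$\limsup\pi_N\le\prod_vP(\tau\nu_v)^2$.
\end{proof}

Finally, the hypotheses hold on open sets of data at every depth.

\begin{theorem}\label{thm-deep}
Let $M=Q=1$, and let all $L\geq1$ hidden layers have width $2$. For all large $N$, there is a
nonempty open set of inputs and targets for which $\cC_0$ has a regular minimizer with a kink at
every neuron.
\end{theorem}

\begin{proof}
Let $\alpha_\ell=3^{L+1-\ell}$ and $u_0=x$. Define $\theta_*$ by
\[
 u_\ell=(u_{\ell-1}-\alpha_\ell)_++(\alpha_\ell+1-u_{\ell-1})_+ ,
\]
where the two terms are the neurons of layer $\ell$ and $u_L$ is the output. Each $u_\ell$,
$\ell\geq1$, has range $[1,\infty)$, and $u_\ell=1$ at the kinks of layer $\ell$. If $u_\ell=1$ with
$\ell<L$, then $u_{\ell+1}=\alpha_{\ell+1}$, and
$u_m=\alpha_{\ell+1}-\alpha_{\ell+2}-\dots-\alpha_m>\alpha_{m+1}+1$ for $\ell<m<L$. Hence each $x$
lies on at most one kink. At a kink of layer $\ell$, we have $|u_{\ell-1}'|=1$ and
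$|\partial u_L/\partial u_\ell|=1$. A neuron in layer $\ell\geq2$ has kinks at which the preceding
layer takes the values $(t,0)$ and $(0,t)$, where $t=\alpha_\ell$ or $t=\alpha_\ell+1$.

Suppose that a variation $\xi\in\R^K$ leaves the output unchanged to first order at every
kink-free $x$. Comparing the two sides of a kink of $v$ shows that $\partial_\xi z_v=0$ there. If
$\xi$ vanishes in the layers before $v$, the kinks just described (a single kink in the first
layer) force the variation of $\tin_v$ to be a multiple of $\tin_v$. Subtracting elements of $\cT$
layer by layer, we can make $\xi$ vanish in all hidden layers. The values of the last hidden layer
affinely span $\R^2$, so the remainder vanishes too. Thus $\xi\in\cT$. We may therefore choose
finitely many kink-free inputs, and as many more as we like, whose output Jacobian $D$ has kernel
$\cT$.

Add one input on a kink of each neuron, and choose any $\mu_k\in(0,1)$. The bias components of
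the $n_k$ form a triangular matrix with unit diagonal, so (R2) holds. Give the added inputs
residuals $\pm1$, with signs such that $\delta_k>0$. Their contribution to $\nabla_\theta G$ is
orthogonal to $\cT$, hence lies in the range of $D^T$, and can be cancelled by a choice of the
other residuals. This gives (R1). Now multiply all residuals by a small $h>0$, and define the
targets accordingly. Then $A\ge\frac1ND^TD-Ch$, which gives (R3).

It remains to perturb the data. Consider the equations $\nabla_\vt G(\vt,0)=0$ and $Z_k(\vt,0)=0$,
$k\in\cK$, in the unknowns $\vt\in\Sigma$ and $(\mu_k)_{k\in\cK}$. Their linearization is
\[
 (\xi,\dot\mu)\mapsto\Big(A\xi+\sum_k\delta_k\dot\mu_kn_k,\ n\xi\Big),
\]
with the first component restricted to $\Sigma$. It is invertible by (R1)--(R3). By the implicit
function theorem the solution persists, and the remaining conditions in
Definition \ref{def-reg} are open.
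\end{proof}

\subsubsection{Comparison with earlier work}
The proof of \cite[Thm.~1.6]{CE} evaluates the cost at a stationary point of the smoothed flow.
Theorem \ref{thm-nostat} shows that such points need not exist near a ReLU minimizer.
Theorem \ref{thm-neg} shows that, for monotone smoothings of the kind allowed there, the cost
reached by the flow need not approach the ReLU value as $\epsilon\to0$. Theorem \ref{thm-main}
realizes the divergence of \cite[Rem.~1.2]{CE} in actual networks, with exponent $1/3$ in place of
$1/4$. Our minimizers with kinks have positive cost, so the zero loss constructions discussed in
\cite{CE} are not affected.

Gallon, Jentzen and Lindner \cite{GJL} use rescaling to approximate a ReLU target by shallow
softplus networks, in their study of blow up for special targets. Kranz, Gallon, Dereich and
Jentzen \cite{KGDJ} prove divergence for polynomial targets and analytic activations, without a
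sharp rate. Martinelli et al.\ \cite{MMSGB} describe channels to infinity in which neurons collide.
The closest quantitative result is due to Lau \cite{Lau}, who proves $s^{1/3}$ divergence on open
sets of initial data, for generic data, in networks whose neurons share one scalar affine feature,
and in certain deep networks with a frozen reference output. In the first of these settings, the
output weights diverge, the neurons become linear, and the outputs tend to the affine least squares
fit. Theorem \ref{thm-main} concerns ordinary fully connected networks of any depth and a different
mechanism: the incoming parameters diverge, and the limit is a nonsmooth ReLU minimizer.

The role of $E$ in breaking the conservation of $q_v$ appears in \cite{RD,BH}, and \cite{BH} deduces
that the drift is small for sharp softplus as long as the backpropagated errors are integrable. At
a minimizer with kinks, these errors tend to the nonzero limits $\delta_k$, and the drift
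accumulates without bound. Up to sign, $S$ is the conjugate function familiar from smoothing in
convex optimization \cite{Nes}. The polynomials $G$ and $Z_k$ are a variant of the abs-normal form
of \cite{GW}. That ReLU minimizers tend to have kinks was proved for the hinge loss in \cite{LvB},
and observed numerically for the $\cL^2$ cost in \cite{YSJ}. To our knowledge, the disappearance of
these minimizers under smoothing and the laws \eqref{eq-law1}--\eqref{eq-law2} are new. They are
local results for the continuous flow, and the threshold $\epsilon_0$ depends on the training data.

\end{document}
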